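# On the Limits of Utility Design under Level-*k* Reasoning in Mixed Duopoly Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yi and Wei study a linear Cournot market in which a capacity-constrained planner faces a profit-maximizing firm. When both reason to the same finite level $k$, the planner can exceed Nash welfare by announcing a designed utility function. We determine how much of this gain survives when the firm may design its utility too. The levels are known, and we consider pure equilibria of the resulting design game. With continuous utilities, no equilibrium exceeds Nash welfare, at any pair of positive levels. With arbitrary utilities and a common level $k$, the best equilibrium welfare has period four in $k\ge2$. Let $\varepsilon\in(0,1)$ be the share of efficient output that the planner cannot supply. The smallest equilibrium shortfall of output is the Nash value $\varepsilon/2$ if $k=1$ or $k\equiv2,3\pmod 4$. It is $\varepsilon^2/2$ if $k\equiv0\pmod 4$, and $(1-\sqrt{1-\varepsilon^2})/2$ if $k\equiv1\pmod 4$ and $k\ge5$. No choice of levels and no randomization improves on the last value. The period four comes from a divisibility condition that does not depend on the payoffs.

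## 1 Introduction

Public and private suppliers compete in electricity, transport and postal markets. Their output decisions are often delegated to managers or software agents, whose objectives are set by an owner. These agents need not compute an equilibrium. In the level-$k$ model [2], [3], a level-0 agent takes a default action, and each higher level optimizes against the level just below it.

Yi and Wei [1] observed that this gives a welfare-oriented planner a new instrument. The planner announces the utility $W+\gamma\pi_S$, where $W$ is welfare and $\pi_S$ is the private firm's profit. If the suppliers have the same level and $\gamma$ is tuned to it, welfare is at least the Nash welfare and can be strictly higher.

That result uses a one-parameter family of utilities, and it lets only the planner choose a utility. We remove both restrictions and ask four questions.

**Question 1.** How much can an arbitrary utility achieve against a firm that keeps maximizing profit?

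**Question 2.** Does any gain survive when both owners choose continuous utilities?

**Question 3.** What is the best equilibrium when discontinuous utilities are allowed?

**Question 4.** How many different outputs can a successful design prescribe?

Our answers concern the linear market of [1], with known positive levels and a planner capacity strictly between zero and the efficient output. Equilibria are pure unless stated otherwise.

- First, as a benchmark, we solve the one-sided problem at a common level $k\ge2$. A continuous utility achieves the social optimum whenever the planner can supply half of it (Theorem 1).
- Second, the whole gain disappears when both owners choose continuous utilities. Every equilibrium has exactly the Nash welfare, unless the firm is exactly one level above the planner. In that case the welfare loss can be up to four times the Nash loss (Theorem 2).
- Third, for arbitrary utilities and a common level $k$, we find the best equilibrium welfare exactly (Theorem 4). It exceeds Nash welfare if and only if $k\in\{4,5,8,9,12,13,\dots\}$. The proof rests on a dichotomy for two-player games with arbitrary payoffs (Theorem 3).
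- Finally, consider planner designs that prescribe exactly $n\ge2$ outputs, none equal to the level-0 output. At a common level $k\ge2$, such a design occurs in an equilibrium that exceeds Nash welfare if and only if $\operatorname{lcm}(1,\dots,n)$ divides $\lfloor k/2\rfloor$ (Theorem 5). The required level is exponential in $n$.

Section 2 discusses earlier work and Section 3 sets up the design game. Section 4 describes what a player can obtain against a fixed design. Sections 5 and 6 treat continuous and arbitrary designs. Section 7 evaluates the bounds and Section 8 lists open problems. Two proofs are deferred to the appendices.

## 2 Related Work

### 2.1 Utility design and level-*k* reasoning

Cai *et al.* [5] show that a market maker in networked Cournot competition can benefit from an objective other than welfare. Yi and Wei [1] bring this idea to level-$k$ reasoning. We use their market, their level-0 outputs and their Nash benchmark. De Clippel *et al.* [6] study a single designer who chooses a mechanism for level-$k$ agents. In these works the designer has no rival designer.

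### 2.2 Strategic delegation

Vickers [7], Fershtman and Judd [8] and Sklivas [9] let rival owners choose their managers' objectives. Barros [10] and White [11] do so in markets with public and private firms. Fershtman *et al.* [12] show that observable target contracts can sustain cooperative outcomes. The managers in this literature play an equilibrium. We take the two-owner formulation from it and replace equilibrium play by level-$k$ reasoning.

### 2.3 Program equilibrium and bounded memory

Tennenholtz [13] proves a folk theorem for programs that read each other's code. Oesterheld [14], Kovařík *et al.* [15] and Cooper *et al.* [16] obtain cooperation from nested simulation. They view the nested calls as a repeated game and use a random depth, so that no round is known to be the last. Neyman [17] shows that automata too small to count the rounds can cooperate over a known horizon.

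Our constructions use the familiar trigger strategies of this literature, and our analysis borrows both the repeated-game view and Neyman's emphasis on counting.

### 2.4 Research gaps and our contribution

In our setting the depth is fixed and known, and no complexity bound is imposed. A design can tell the rounds apart only through the outputs it attributes to its opponent. Each owner therefore controls how far the other can count. To our knowledge, the resulting divisibility condition and welfare bounds are new. Table 1 compares the settings.

*Table 1. Closest models.*

| Work | Designers | Agents' behavior | Conclusion |
|---|---|---|---|
| Yi and Wei [1] | One, choosing $\gamma$ | Level-$k$ | At least Nash welfare |
| Fershtman *et al.* [12] | Two | Equilibrium | Cooperation is sustainable |
| Nested simulation [14]–[16] | All players | Random depth | Cooperation is sustainable |
| This work | Two | Level-$k$ | Depends on continuity and on $k \bmod 4$ |

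## 3 Model

### 3.1 Demand and supply

The price at total output $q$ is $b-aq$, with $a>0$. The private firm $S$ and the planner $B$ both have unit cost $c\in[0,b)$, and the planner has capacity $f$. We measure output in units of $(b-c)/a$ and payoffs in units of $(b-c)^2/a$. The outputs are then $q_S\in[0,M]$ and $q_B\in[0,\beta]$, where $M=b/(b-c)\ge1$ and $\beta=af/(b-c)$. We assume $0<\beta<1$ and write $\varepsilon=1-\beta$.

The efficient total output is 1. In terms of the *shortfall* $d=1-q_S-q_B$, the true payoffs are
$$\pi_S=q_S\,d,\qquad \pi_B=W=W^{SO}-d^2/2,$$
where $W^{SO}$ is the optimal welfare. We use these formulas for all feasible outputs and call $d^2/2$ the *welfare loss*. "Best response" always refers to the true payoffs.

The Nash outcome is $(q_S,q_B)=(\varepsilon/2,\beta)$, with shortfall $\varepsilon/2$ and profit $\varepsilon^2/4$. An outcome exceeds Nash welfare exactly when $|d|<\varepsilon/2$.

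### 3.2 Level-*k* reasoning with designed utilities

Each owner $i$ announces a utility $U_i$ that has a unique maximizer $r_i(q_j)$ for every output $q_j$ of the other supplier. Only the function $r_i$ matters, and we call it a *design*.

Every function between the output intervals is a design. Indeed, $\pi_i$ is strictly concave in $q_i$, so we may take $U_i=\pi_i+\tau(q_j)q_i$, where the per-unit bonus $\tau(q_j)$ is $-\partial\pi_i/\partial q_i$ evaluated at $q_i=r_i(q_j)$. This utility is continuous if $r_i$ is. Conversely, a continuous utility gives a continuous design by Berge's maximum theorem. In particular, the designs of [1] are continuous.

The level-0 outputs are $(q_S^{(0)},q_B^{(0)})=(1/2,\beta/2)$, as in [1]. This profile has shortfall $\varepsilon/2$ and profit $\varepsilon/4$. Higher levels satisfy
$$q_i^{(t)}=r_i\big(q_j^{(t-1)}\big),\qquad t\ge1 .$$

### 3.3 The design game

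Fix levels $k_S,k_B\ge1$, known to both owners. In the *design game* $G(k_S,k_B)$, the owners choose designs simultaneously and receive their true payoffs at the outcome $(q_S^{(k_S)},q_B^{(k_B)})$. An *equilibrium* is a pure Nash equilibrium of this game. One always exists: the constant designs $r_S\equiv\varepsilon/2$ and $r_B\equiv\beta$.

The firm has good reason to use its freedom. Suppose the planner maximizes welfare, and put $w=\min\{\beta,1/2\}$. Let $r_S$ equal 1 on $[0,\beta/2]$ and $1/2$ on $[w,\beta]$, and be linear in between. Then the odd levels play $(1,w)$ and the positive even levels play $(1/2,0)$. At every common even level, the planner expects the firm to serve the whole market and stays out, while the firm earns the monopoly profit.

## 4 Attainable Outcomes against a Fixed Design

The three lemmas of this section do not involve payoffs. Consider a *player* with action interval $X$, level $k$ and design $g$. Its *opponent* has action interval $Y$, level $l$ and a fixed design $h:X\to Y$. Their level-$t$ actions satisfy $x_{t+1}=g(y_t)$ and $y_{t+1}=h(x_t)$. A pair $(x,y)$ is *attainable* if some $g$ gives $(x_k,y_l)=(x,y)$.

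Write $R=h(X)$. The player cannot influence $y_0$ or $y_1=h(x_0)$. We call $h$ *anchored* if $y_1=y_0$. Two facts follow directly:

- **(A1)** If $h$ is anchored, the constant design $g\equiv x_0$ attains the level-0 profile.
- **(A2)** If both designs are anchored, the outcome is the level-0 profile.

**Lemma 1.** *A pair $(x,y)$ is attainable if and only if there is a map $T:R\cup\{y_0\}\to R$ for which the sequence that starts with $y_0,y_1$ and continues by $y_{t+2}=T(y_t)$ satisfies*
$$y_{k+1}=h(x),\qquad y_l=y .$$
*Every attainable pair is attained by a continuous design.*

*Proof.* If $g$ attains the pair, take $T=h\circ g$.

Conversely, given $T$, let $F=\{y_0,\dots,y_N\}$ with $N=\max\{k,l\}$. Set $g(y_{k-1})=x$, and choose $g(z)\in h^{-1}(T(z))$ for each other $z\in F$. Since $h(x)=y_{k+1}=T(y_{k-1})$, we have $h\circ g=T$ on $F$. Extend $g$ to a continuous piecewise linear map $Y\to X$. By induction, this design generates $y_0,\dots,y_N$. Hence $y_l=y$ and $x_k=g(y_{k-1})=x$. ∎

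Thus a pair of continuous designs is an equilibrium as soon as no continuous deviation is profitable. Below, values of $T$ that we leave unspecified are arbitrary.

The even levels and the odd levels form two orbits of the same map $T$. For equal levels $k=l\ge2$, put $m=\lfloor k/2\rfloor$ and $v=h(x)$. The conditions of Lemma 1 become
$$
\begin{aligned}
T^m(y_1)&=v, & T^m(y_0)&=y &&(k\text{ even}),\\
T^m(y_1)&=y, & T^{m+1}(y_0)&=v &&(k\text{ odd}).
\end{aligned}\tag{1}
$$
If $v=y$, a constant map satisfies (1). The issue is whether the player can steer the two orbits to different points.

**Lemma 2.** *Let $k=l\ge2$. A pair $(x,y)\in X\times R$ is attainable in each of the following cases:*

*(a) $k$ is even, $h$ is not anchored, and $x=x_0$;*

*(b) $k\equiv2\pmod4$ and $h$ is not anchored;*

*(c) $k\equiv3\pmod4$ and $y\ne y_0$.*

*Proof.* We may assume $v\ne y$. In case (a), $v=y_1\ne y_0$. Let $T$ fix $y_1$ and send all other points to $y$.

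In the other two cases $m$ is odd. For distinct $z,z'\in R$, let $\sigma_{z,z'}$ send $z$ to $z'$ and all other points to $z$. Every odd iterate of this map equals the map itself.

In case (b), take $T=\sigma_{y,v}$ if $y_1=y$, and $T=\sigma_{v,y}$ if $y_0=v$. Either choice satisfies (1) because $y_0\ne y_1$. If neither equality holds, the sets $\{y_1,v\}$ and $\{y_0,y\}$ are disjoint. Send the first to $v$ and the second to $y$.

In case (c), suppose first that $y_1\ne y$. Then $T=\sigma_{y,v}$ gives $T^m(y_1)=T^m(y_0)=y$, and so $T^{m+1}(y_0)=v$. If $y_1=y$, let $T$ fix $y$ and send all other points to $v$. ∎

The next lemma identifies the obstruction at the remaining levels. Call $(x,y)\in X\times R$ *critical* if $h(x)\ne y$ and
$$y_1=y\quad(k\text{ even}),\qquad y_1=h(x)\quad(k\text{ odd}).$$
Write $L_n=\operatorname{lcm}(1,\dots,n)$.

**Lemma 3.** *Let $k=l\ge2$, $m=\lfloor k/2\rfloor$ and $n=|R|$.*

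*(a) If $n$ is finite and $L_n$ divides $m$, no critical pair is attainable.*

*(b) Suppose $y_0\notin R$. If $n$ is infinite or $L_n$ does not divide $m$, every pair in $X\times R$ is attainable.*

*Proof.* (a) An orbit inside $R$ reaches a cycle within $n-1$ steps. Since $T(y_0)\in R$ and $m\ge L_n\ge n$, both $T^m(y_0)$ and $T^{m+1}(y_0)$ lie on a cycle. Its length is at most $n$ and so divides $m$. Hence $T^m$ fixes both points.

Suppose a critical pair satisfies (1). For even $k$, the map $T^m$ fixes $y=T^m(y_0)$, so $v=T^m(y_1)=T^m(y)=y$. For odd $k$, it fixes $v=T^{m+1}(y_0)$, so $y=T^m(y_1)=T^m(v)=v$. Both conclusions contradict $v\ne y$.

(b) Assume $v\ne y$. Let $z$ be the target that (1) prescribes for the orbit of $y_1$, and $z'$ the target for the orbit of $y_0$. If $y_1\ne z'$, the sets $\{y_1,z\}$ and $\{y_0,z'\}$ are disjoint. Send the first to $z$ and the second to $z'$.

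If $y_1=z'$, choose a positive integer $j\le n$ that does not divide $m$. Let $T$ rotate $j$ points of $R$, with $z'$ in position 0 and $z$ in position $m\bmod j\ne0$. Then $T^m(y_1)=z$. Since $y_0\notin R$, we are free to choose $T(y_0)$ on this cycle so that the orbit of $y_0$ is at $z'$ at the required step. ∎

Lemma 1 also answers Question 1.

**Theorem 1.** *Suppose firm $S$ maximizes profit and $k_S=k_B\ge2$. The minimum of $|d|$ over all planner designs is $\max\{1/2-\beta,0\}$, and a continuous design attains it.*

The proof is in Appendix A. For comparison, the optimal weight $\gamma$ at even levels gives $d=\varepsilon^2/(1+\varepsilon)$ [1, Appendix D]. This is strictly larger at every capacity.

## 5 Continuous Utility Design

From now on both owners choose designs. Define
$$\delta=\frac{1-\sqrt{1-\varepsilon^2}}{2}.$$
This is the smaller root of $z(1-z)=\varepsilon^2/4$, and $\varepsilon^2/4<\delta<\varepsilon^2/2$. The first lemma holds for all designs.

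**Lemma 4.** *Every equilibrium outcome of $G(k_S,k_B)$ has the following properties.*

*(a) $q_Sd\ge\varepsilon^2/4$ and $d\ge\delta$.*

*(b) If $q_B$ is a best response to $q_S$, the outcome is the Nash outcome.*

*(c) If $q_S$ is a best response to $q_B$, then $\varepsilon/2\le d\le1/2$.*

*Proof.* Since $q_B\le\beta$, the constant design $\varepsilon/2$ guarantees the firm a profit of $\varepsilon^2/4$. So $q_Sd\ge\varepsilon^2/4$, and in particular $d>0$. As $q_S\le1-d$, we get $d(1-d)\ge\varepsilon^2/4$, which proves (a).

If the planner best responds and $d>0$, then $q_B=\beta$. The inequality $q_S(\varepsilon-q_S)\ge\varepsilon^2/4$ then forces $q_S=\varepsilon/2$. This proves (b).

If the firm best responds, then $d=q_S=(1-q_B)/2$, which gives (c). ∎

**Remark 1.** The bound $\delta$ survives randomization. For $d\ge0$ we have $\pi_S\le d-d^2$. For $d<0$ we have $q_S\ge|d|$, and so $\pi_S\le-d^2$. In any mixed or correlated equilibrium, the firm's guarantee therefore gives
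$$\varepsilon^2/4\le\mathbb E|d|-\mathbb E[d^2]\le D-D^2,\qquad D=\sqrt{\mathbb E[d^2]} .$$
Hence the expected welfare loss is at least $\delta^2/2$.

By Lemma 4, an equilibrium can exceed Nash welfare only if neither supplier best responds. Return to the notation of Section 4, and call the player *monitored* if
$$l=k+1,\qquad\text{or}\qquad h\text{ is anchored and }\lfloor l/2\rfloor=\lceil k/2\rceil .$$
In these cases $y_l=h(x_k)$, so the opponent reacts to the player's actual action. Against a continuous design, these are the only cases in which a player can be kept from best responding.

**Lemma 5.** *Let $h$ be continuous, and let the player's payoff $u(x,y)$ be continuous and concave in $x$. Suppose $(x^*,y^*)$ maximizes $u$ over the attainable pairs. If the player is not monitored, then $x^*$ is a best response to $y^*$.*

*Proof.* Suppose $u(x',y^*)>u(x^*,y^*)$. We find an attainable pair that is better than $(x^*,y^*)$.

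If $l=1$, the opponent's action is fixed, and the constant design $x'$ attains $(x',y^*)$. If $h(x')=h(x^*)$, then $(x',y^*)$ is attainable by Lemma 1. So assume $l\ge2$ and $h(x')\ne h(x^*)$.

By the intermediate value theorem, some $x$ strictly between $x^*$ and $x'$ has $v=h(x)\notin\{y_0,y_1\}$. Concavity gives $u(x,y^*)>u(x^*,y^*)$. The set $R$ is a nondegenerate interval containing $y^*$. We can therefore choose $y\in R\setminus\{y_0,y_1,v\}$ so close to $y^*$ that $u(x,y)>u(x^*,y^*)$.

*i) Suppose $h$ is not anchored.* The indices $k+1$ and $l$ are distinct and at least 2. Let $N$ be the larger one. Choose distinct $y_2,\dots,y_N\in R\setminus\{y_0,y_1\}$ with $y_{k+1}=v$ and $y_l=y$. Set $T(y_t)=y_{t+2}$ for $t\le N-2$.

*ii) Suppose $h$ is anchored.* Then $y_t=T^{\lfloor t/2\rfloor}(y_0)$ for every $T$. The indices $\lceil k/2\rceil$ and $\lfloor l/2\rfloor$ are distinct and positive. Let $N$ be the larger one. Choose distinct $z_0,\dots,z_N\in R$ with $z_0=y_0$, $z_{\lceil k/2\rceil}=v$ and $z_{\lfloor l/2\rfloor}=y$. Set $T(z_t)=z_{t+1}$ for $t<N$.

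In both cases Lemma 1 shows that $(x,y)$ is attainable, a contradiction. ∎

The deviator uses the opponent's different outputs to label the levels. It can then act one way in the opponent's reasoning and another way in the market. This answers Question 2.

**Theorem 2.** *Let $k_S,k_B\ge1$. The set of shortfalls of equilibria in continuous designs is*
$$
\begin{cases}
\{\varepsilon/2\}, & \text{if } k_S\ne k_B+1,\\
\big[\varepsilon/2,\ \min\{\varepsilon,1/2\}\big], & \text{if } k_S=k_B+1 .
\end{cases}
$$
*In particular, no such equilibrium exceeds Nash welfare.*

*Proof.* We first show that $d\ge\varepsilon/2$. If one supplier is not monitored, this follows from Lemmas 5 and 4. Suppose both are monitored. Either form of monitoring implies $\lfloor l/2\rfloor=\lceil k/2\rceil$, and hence $l\ge k$. The levels are therefore equal, so both designs must be anchored. By (A2), $d=\varepsilon/2$.

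*i) Let $k_S\ne k_B+1$.* If the planner is not monitored, Lemmas 5 and 4(b) give $d=\varepsilon/2$. If it is monitored, $r_S$ is anchored. By (A1) the planner can attain shortfall $\varepsilon/2$, so $d\le\varepsilon/2$. The constant Nash designs show that this value occurs.

*ii) Let $k_S=k_B+1$.* The firm is not monitored, so $d\le1/2$ by Lemmas 5 and 4(c). Here $q_S=r_S(q_B)$, and the planner can attain the shortfall $\phi(x)=1-x-r_S(x)$ for every $x\in[0,\beta]$. Thus $|\phi|\ge d>0$ everywhere, and $\phi(q_B)=d$. By continuity $\phi$ does not change sign, so $d\le\phi(\beta)\le\varepsilon$.

Conversely, for $d$ in the stated interval, take $r_B\equiv1-2d$ and $r_S(x)=1-d-x$. Both designs are feasible. Every planner design leads to shortfall $d$. The firm produces $d$, which is its best response to the constant output $1-2d$. So this pair is an equilibrium. ∎

For $\beta\ge1/2$, a firm that is one level ahead can thus hold the planner to four times the Nash loss. A firm that is two or more levels ahead cannot lower equilibrium welfare at all.

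## 6 Arbitrary Utility Design

A discontinuous design can take just two values, and Lemma 3(a) then applies whenever $\lfloor k/2\rfloor$ is positive and even. As in the utility design problem of [1], we now assume a common level $k$.

### 6.1 General payoffs

Consider any two-player game on intervals, with level-0 profile $s^0$ and payoffs $u_i(s_i,s_j)$. Define its design game as in Section 3.3. We say that $(p_1,p_2)$ are *threats for* a profile $s$ if
$$u_i(z,p_j)\le u_i(s_i,s_j)\quad\text{for both players } i \text{ and all actions } z.$$

**Theorem 3.** *Suppose both players have level $k\ge1$.*

*(i) Let $k=1$ or $k\equiv2,3\pmod4$. In every equilibrium outcome other than $s^0$, some player best responds.*

*(ii) Let $k\equiv0\pmod4$. A profile $s$ is an equilibrium outcome if it has threats and $u_i(s_i^0,s_j)\le u_i(s_i,s_j)$ for both players.*

*(iii) Let $k\equiv1\pmod4$ and $k\ge5$. A profile $s$ is an equilibrium outcome if it has threats such that $u_1(p_1,s_2)\le u_1(s_1,s_2)$, $s_1^0\notin\{s_1,p_1\}$ and $s_2^0\ne s_2$.*

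*Proof.* (i) For $k=1$, neither player can affect the other's action, so both best respond. Now let $k\ge2$, and suppose that neither best responds. For each player, some pair consisting of another action and the opponent's equilibrium action must then be unattainable. If $k\equiv2$, both designs are anchored by Lemma 2(b), and (A2) gives the outcome $s^0$. If $k\equiv3$, Lemma 2(c) shows that each opponent plays its level-0 action.

In the remaining parts, each $r_j$ takes values in $\{s_j,p_j\}$. A deviation that leads to $p_j$ is unprofitable. We may therefore assume $p_j\ne s_j$ and consider only attainable pairs $(x,s_j)$. Since $L_2=2$ divides $\lfloor k/2\rfloor$, Lemma 3(a) shows that such a pair is not critical.

(ii) Let $r_j$ equal $s_j$ on $\{s_i^0,s_i\}$ and $p_j$ elsewhere. Every positive level plays $s$. For a deviating player $i$ we have $y_1=s_j$. A noncritical pair $(x,s_j)$ therefore has $r_j(x)=s_j$. So $x\in\{s_i^0,s_i\}$, and the deviation gains nothing.

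(iii) Let $r_1$ equal $s_1$ at $s_2$ and $p_1$ elsewhere. Let $r_2$ equal $s_2$ on $\{s_1,p_1\}$ and $p_2$ elsewhere. Player 1 uses only $s_1$ and $p_1$ at positive levels. Hence player 2 plays $s_2$ from level 2 on, and player 1 plays $s_1$ from level 3 on.

For a deviating player $i$, the conditions on $s^0$ give $y_1=p_j$. A noncritical pair $(x,s_j)$ therefore has $r_j(x)=s_j$. This means $x=s_2$ for player 2, and $x\in\{s_1,p_1\}$ for player 1. Neither gains. ∎

### 6.2 Optimal equilibrium welfare

The next theorem answers Question 3.

**Theorem 4.** *The smallest shortfall among the equilibria of $G(k,k)$ is*
$$
d_k^*=\begin{cases}
\varepsilon/2, & \text{if } k=1\text{ or }k\equiv2,3\pmod4,\\[2pt]
\varepsilon^2/2, & \text{if } k\equiv0\pmod4,\\[2pt]
\big(1-\sqrt{1-\varepsilon^2}\big)/2, & \text{if } k\equiv1\pmod4\text{ and }k\ge5 .
\end{cases}
$$
*The best equilibrium welfare is $W^{SO}-(d_k^*)^2/2$.*

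*Proof.* Equilibrium shortfalls are positive by Lemma 4(a), so the second claim follows from the first.

*i) $k=1$ or $k\equiv2,3$.* By Theorem 3(i), either some supplier best responds or the outcome is the level-0 profile. In the first case Lemma 4 gives $d\ge\varepsilon/2$, and in the second $d=\varepsilon/2$. The constant Nash designs attain this value.

For the other cases we use $p_S=0$ and $p_B=\beta$. Against $\beta$ the firm earns at most $\varepsilon^2/4$, and against 0 the shortfall is at least $\varepsilon$. These outputs are therefore threats for every outcome with $\pi_S\ge\varepsilon^2/4$ and $|d|\le\varepsilon$.

*ii) $k\equiv1$ and $k\ge5$.* The outcome $(1-\delta,0)$ has shortfall $\delta$ and profit $\varepsilon^2/4$. Apply Theorem 3(iii) with the firm as player 1. Its conditions hold because $\pi_S(0,0)=0$, $1/2\notin\{1-\delta,0\}$ and $\beta/2\ne0$. Lemma 4(a) is the matching lower bound.

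*iii) $k\equiv0$.* The outcome $(1/2,(1-\varepsilon^2)/2)$ is feasible, since $(1-\varepsilon^2)/2=\beta(1+\varepsilon)/2<\beta$. It has shortfall $\varepsilon^2/2$ and profit $\varepsilon^2/4$. The firm already plays its level-0 output, and the planner's level-0 output would raise the shortfall to $\varepsilon/2$. By Theorem 3(ii), this is an equilibrium outcome.

For the lower bound, suppose an equilibrium outcome has $d<\varepsilon^2/2$. Lemma 4(a) gives $q_S>1/2$. For any fixed planner output, profit is strictly decreasing in the firm's output beyond $1/2$. So the firm strictly prefers the outcome $(1/2,q_B)$, and Lemma 2(a) implies that $r_B$ is anchored. By (A1), the firm can then secure the level-0 profit, so
$$q_Sd\ge\varepsilon/4. \tag{2}$$
Since $q_S<1$, we obtain $\varepsilon/4<d<\varepsilon^2/2$. Hence $\varepsilon>1/2$.

The outcome is not the level-0 profile, so $r_S$ is not anchored, by (A2). By Lemma 2(a), the planner can attain $(q_S,\beta/2)$. The shortfall $d'=1-q_S-\beta/2$ of that outcome must satisfy $|d'|\ge d$. Using $q_S>1/2$ and (2),
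$$q_Sd'=\pi_S(q_S,\beta/2)<\pi_S(1/2,\beta/2)=\varepsilon/4\le q_Sd .$$
Thus $d'<d$, which forces $d'\le-d$. It follows that
$$2d\le d-d'=\beta/2-q_B\le\beta/2 .$$
So $\varepsilon/4<d\le(1-\varepsilon)/4$, and $\varepsilon<1/2$. This is a contradiction. ∎

At levels $4,5,8,9,\dots$, the best equilibrium reduces the welfare loss from $\varepsilon^2/8$ to between $\varepsilon^4/32$ and $\varepsilon^4/8$. In the optimal equilibrium at levels $5,9,13,\dots$, the planner produces nothing. Its capacity serves only as a threat, and the firm supplies $1-\delta$ at its Nash profit. At levels 1, 2 and 3, which account for most strategic subjects in experiments [2], [4], no equilibrium improves on Nash welfare.

### 6.3 The number of prescribed outputs

The designs above jump between two outputs. One might try to approach a continuous design by adding intermediate outputs. The next theorem shows how high the level must then be, and answers Question 4.

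**Theorem 5.** *Let $k\ge2$ and $n\ge2$ be integers. The following are equivalent.*

*(i) $G(k,k)$ has an equilibrium that exceeds Nash welfare, in which $r_B$ takes exactly $n$ values, none equal to $\beta/2$.*

*(ii) $\operatorname{lcm}(1,\dots,n)$ divides $\lfloor k/2\rfloor$.*

The proof is in Appendix B. The lowest admissible level is $2L_n$, which equals $4,12,24,120,120,840$ for $n=2,\dots,7$. By the prime number theorem, $2L_n=e^{(1+o(1))n}$.

## 7 Numerical Studies

Table 2 evaluates our formulas at the parameters used in [1], namely $a=b=1$ and $c=0.25$. The capacities $f=0.3,\,0.5,\,0.7$ correspond to $\varepsilon=3/5,\,1/3,\,1/15$. Levels are equal except in the last row.

*Table 2. Welfare loss divided by the Nash loss.*

| Setting | $f=0.3$ | $f=0.5$ | $f=0.7$ |
|---|---|---|---|
| Planner alone, optimal $\gamma$, even $k$ [1] | 0.563 | 0.250 | 0.016 |
| Planner alone, optimal design, $k\ge2$ | 0.111 | 0 | 0 |
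| Both, continuous, every equilibrium | 1 | 1 | 1 |
| Both, best equilibrium, $k\equiv2,3$ | 1 | 1 | 1 |
| Both, best equilibrium, $k\equiv0$ | 0.360 | 0.111 | 0.004 |
| Both, best equilibrium, $k\equiv1$, $k\ge5$ | 0.111 | 0.029 | 0.001 |
| Both, continuous, worst equilibrium, $k_S=k_B+1$ | 2.778 | 4 | 4 |

The firm's freedom to design can also raise welfare. When $k\equiv0\pmod4$, the best equilibrium outperforms the optimal $\gamma$ at every capacity, because $\varepsilon^2/2<\varepsilon^2/(1+\varepsilon)$. When $k\equiv1\pmod4$, $k\ge5$ and $\beta<2/5$, it outperforms every one-sided design, because then $\delta<1/2-\beta$.

## 8 Conclusion

In the linear mixed duopoly, the gain from continuous utility design depends on the planner being the only designer. Once the firm can respond in kind, no pure equilibrium in continuous designs exceeds Nash welfare. At a common level $k$, discontinuous designs restore a gain exactly when $\lfloor k/2\rfloor$ is positive and even, and Theorem 4 gives its size.

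These positive results require the owners to know the level and to coordinate, since the Nash outcome remains an equilibrium outcome. For discontinuous designs at unequal levels, and for mixed equilibria, we have proved only the general bound $\delta$ of Lemma 4 and Remark 1. Finding the exact values in all such cases, and allowing uncertain levels, are open problems.

## Appendix A: Proof of Theorem 1

Take the planner as the player. Then $h(x)=(1-x)/2$, $R=[\varepsilon/2,1/2]$, $y_0=1/2$ and $y_1=1/2-\beta/4$. Since $q_S\le1/2$ and $q_B\le\beta$, every design gives $|d|\ge\max\{1/2-\beta,0\}$.

Equality holds at $x=\min\{\beta,1/2\}$ and $y=1/2$, so it suffices to attain this pair. As $x>\beta/2$, we have $v=h(x)<y_1<y_0=y$.

For even $k$, let $T$ fix $y_0$ and send all other points to $v$.

For odd $k$, set $T(y_0)=T(v)=v$. Choose distinct $z_0,\dots,z_{m-1}\in R\setminus\{y_0,v\}$ with $z_0=y_1$. Let $T$ send each of these points to the next, and the last to $y_0$.

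In both cases (1) holds, and Lemma 1 provides a continuous design. ∎

## Appendix B: Proof of Theorem 5

Suppose (ii) fails and $r_B$ takes $n$ values, none equal to $\beta/2$. By Lemma 3(b), the firm can combine any output of its own with the planner's equilibrium output. It therefore best responds, and Lemma 4(c) gives $d\ge\varepsilon/2$. So (i) fails.

Now suppose (ii) holds. Then $\lfloor k/2\rfloor$ is positive and even, and Lemma 3(a) applies to designs with 2 values and to designs with $n$ values.

*i) $k$ is even.* Fix $d\in(\varepsilon^2/2,\varepsilon/2)$ and put $q=1/2-d\in(\beta/2,\beta)$. Since $d/2>\varepsilon^2/4$, there is a set $P\subset(q,\beta]$ of $n-1$ points with $(1-p)^2/4\le d/2$ for all $p\in P$. Let $r_B(1/2)=q$, and let $r_B$ map the rest of $[0,M]$ onto $P$. Let $r_S$ equal $1/2$ on $\{\beta/2,q\}$ and 0 elsewhere. The outcome is $(1/2,q)$, with shortfall $d$ and profit $d/2$.

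By Lemma 3(a), a deviating firm faces the output $q$ only if it produces $1/2$. Otherwise it faces some $p\in P$ and earns at most $(1-p)^2/4\le d/2$.

Likewise, a deviating planner faces the output $1/2$ only if it produces $q$ or $\beta/2$, with shortfall $d$ or $\varepsilon/2$. Otherwise it faces 0, and the shortfall is at least $\varepsilon$. Neither owner gains.

*ii) $k$ is odd.* Start from the equilibrium with outcome $(1-\delta,0)$ in the proof of Theorem 4. There, $r_S$ equals $1-\delta$ at 0 and 0 elsewhere, while $r_B$ equals 0 on $\{0,1-\delta\}$ and $\beta$ elsewhere. Change $r_B$ at $n-2$ points of $(0,\varepsilon^2/4)$, giving it distinct values in $(0,\beta)\setminus\{\beta/2\}$. No level of the firm produces one of these points, so the outcome is unchanged. The planner's attainable outcomes are also unchanged.

Suppose the firm deviates and produces $x$. If $x<\varepsilon^2/4$, its profit is at most $x$. If $x=1-\delta$, its profit is at most $(1-\delta)\delta=\varepsilon^2/4$. For every other $x$ we have $r_B(x)=\beta=r_B(1/2)$. By Lemma 3(a), the planner then produces $\beta$, and the profit is again at most $\varepsilon^2/4$. The modified designs are therefore an equilibrium, with shortfall $\delta<\varepsilon/2$. ∎
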